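# SSCSF: SPATIALLY SHARED CONDITIONAL SCORE FILTERING CONVERGES TO THE BAYESIAN FILTER WITH ONE FORECAST MEMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence theory for nonlinear ensemble filters lets the ensemble grow, whereas applications keep the ensemble small and let the dimension grow. We prove convergence to the Bayesian filter in the second regime, with a single forecast member. Our filter is training-free and calls the forecast model once per cycle as a black box. It cuts the forecast into patches, which serve as shared proposals for many locations, each with its own conditional weights. For noisy lattice systems with finite-range interactions and injective sitewise observations, the local posterior error tends to zero as the number of sites increases. The error is averaged over space and over a time window, and the bound is uniform in the position of that window. No mixing, weak-coupling, log-concavity or filter-stability condition is imposed. The result holds at every observation noise level on one- and two-dimensional lattices, and on average over noise levels on higher-dimensional lattices. The main analytical tool is a nearly sharp inequality that bounds the error of a Tweedie conditional mean by the error of its normalizing constant.

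## 1 INTRODUCTION

The cost of a forecast limits data assimilation to small ensembles. Particle filters then suffer weight collapse (Snyder et al., 2008), and ensemble Kalman filters retain a Gaussian bias. Training-free score filters were introduced to avoid both problems (Bao et al., 2024).

The Adaptive Ensemble Conditional Score Filter, AECSF (Anonymous, 2027), estimates many conditional means from one shared proposal ensemble. It allocates proposals according to the average demand of its queries and corrects the allocation by importance weights. Its Lorenz–96 experiment uses 20 members in 10,000 dimensions. Its theory, however, fixes the dimension and one assimilation cycle, sends the ensemble size to infinity, and compares the output with a numerical reference. This leaves open the question behind the experiment: **can a fixed number of forecast members recover the true non-Gaussian filter of a very large system, over arbitrarily long times?**

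We show that one member can, provided that proposals are shared between *locations*. A forecast of a large lattice contains many patches governed by nearly the same local dynamics. After an importance correction, these patches form a forecast ensemble for each of the locations concerned. The number of available proposals then grows with the dimension.

The difficulty is to show that the errors remain small under cycling. Cutting and reassembling the field creates errors at block boundaries, and strongly coupled dynamics can amplify them. We use a relative-entropy balance to show that these errors cannot spoil the prediction of the observations. We then show that accurate prediction forces accurate posterior inference. The contributions are:

- We construct the Spatially Shared Conditional Score Filter (SSCSF), which uses one model run per cycle and an analysis step of nearly linear cost.
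- We prove that its local posteriors converge to the Bayesian ones as the dimension grows, with arbitrary interaction strength and arbitrary initialization. Its spread also matches its error asymptotically (Theorem 1 and Corollary 2).
- For two Gaussian mixtures on $\mathbb R^b$ with relative entropy $K$, we bound the squared score error by $O((K+1)\sqrt{b\log b})$ under a moment condition. The power of $b$ is optimal (Theorem 3 and Section 5.2).

## 2 RELATED WORK

**Local particle filtering.** The closest result is the dimension-free bound for block particle filters of Rebeschini & van Handel (2015a), extended by Rebeschini & van Handel (2014) and Ning & Ionides (2023). These bounds require weak spatial interactions and a growing number of particles. We use their blocking idea and remove both requirements. In return, our bounds are averaged over sites and cycles, whereas theirs are pointwise.

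**Shared samples.** Average-demand allocation and query-specific weights are taken from AECSF. Our mixture correction is the balance heuristic of Veach & Guibas (1995), and similar weights appear in marginal particle filters (Klaas et al., 2005). Pooling patches of one signal underlies nonlocal means (Buades et al., 2005) and universal denoising (Weissman et al., 2005). Analog data assimilation uses a stored catalog of transitions (Lguensat et al., 2017). Here the catalog is regenerated at every cycle by the single member.

**Entropy and conditional means.** The entropy balance for misspecified filters goes back to Clark et al. (1999). Rebeschini & van Handel (2015b) use entropy to prove stability of translation-invariant filters in continuous time, and of a modified filter in discrete time. Verdú (2010) expresses relative entropy as an integral of estimation error over noise levels, whereas we need the error at one level. Fixed-level bounds in empirical Bayes theory are designed for densities close in Hellinger distance (Jiang & Zhang, 2009), and ours may be nearly singular. Our planar argument adapts the fluctuation idea of Aizenman & Wehr (1990). Its rate has the form obtained by Chatterjee (2018) for the random-field Ising model.

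## 3 FILTERING PROBLEM AND CONDITIONAL-SCORE FORMULATION

Let $V=(\mathbb Z/L\mathbb Z)^D$, so that the state dimension is $d=L^D$. The state and observations satisfy

$$
X_n^v=f_n^v(X_{n-1})+\sigma\xi_n^v,\qquad Y_n^v=h(X_n^v)+r\eta_n^v,\qquad v\in V. \tag{1}
$$

The noises are independent standard Gaussians, independent of $X_0$.

**Assumptions.** We take $\sigma>0$ and $r\in[r_-,r_+]\subset(0,\infty)$. The map $h$ is Borel, with $|h(x)|\le A(1+|x|)$. The dynamics have the form

$$
f_n^v(x)=F_n\big(\vartheta_v,(x^{v+w})_{|w|_\infty\le\rho}\big),
$$

where $F_n$ is $A$-Lipschitz and $|F_n|\le A$. The site parameters $\vartheta_v\in[0,1]^{k_0}$, such as forcing or topography, may be arranged arbitrarily. The constant $A$ may be large, and $F_n$ may change arbitrarily with $n$.

The filter knows $h$, $r$ and the site parameters. It accesses the dynamics only through a simulator that maps a field $x$ to $f_n(x)+\sigma\xi$, with fresh noise.

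The target is $\pi_n=\mathrm{Law}(X_n\mid Y_{1:n})$. Write $h_v(x)=h(x^v)$. Tweedie's identity expresses its conditional means through the predictive score:

$$
\pi_n(h_v)=Y_n^v+r^2\,\partial_v\log p(Y_n\mid Y_{1:n-1}).
$$

Fix a window $n_0<n\le n_0+T$, and let $\langle\cdot\rangle$ denote the average over this window and over $v\in V$. For an approximate filter $\widehat\pi_n$, define

$$
\begin{aligned}
\mathcal E&=\big\langle \mathbb E|\widehat\pi_n(h_v)-\pi_n(h_v)|^2\big\rangle,\\
\mathrm{MSE}&=\big\langle\mathbb E|\widehat\pi_n(h_v)-h(X_n^v)|^2\big\rangle,\qquad
\mathrm{Spread}=\big\langle\mathbb E\operatorname{Var}_{\widehat\pi_n}(h_v)\big\rangle .
\end{aligned}
$$

## 4 THE SPATIALLY SHARED CONDITIONAL SCORE FILTER

SSCSF has a block side $R$, a minimum pool size $N_0$, and a retained noise variance $\epsilon=1/R$. Put $b=R^D$, and let $\phi_t$ be the centered Gaussian density with covariance $tI$.

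### 4.1 Shared-ensemble conditional-score estimation

Lay a grid of $\lfloor L/R\rfloor^D$ disjoint cubes of side $R$ on $V$, and identify each block's state space with $\mathbb R^b$ by translation. Divide $[0,1]$ into $R$ equal intervals. Two blocks have the same *type* if all their corresponding parameter coordinates lie in the same intervals. There are at most $R^{k_0b}$ types.

Split each type having at least $N_0$ blocks into *pools* of between $N_0$ and $2N_0$ blocks. Sites outside the pools are called *uncovered*. Each is treated as a singleton block with analysis law $\delta_0$.

Consider a pool $B_1,\dots,B_N$. Let $z^m$ be the patch of the forecast member on $B_m$, and let $W_{jm}$ be its incoming weight for block $j$. With $g(y\mid z)=\exp(-|y-h(z)|^2/2r^2)$, set

$$
c_{jm}=\frac{W_{jm}\,g(Y_n^{B_j}\mid z^m)}{\sum_l W_{jl}\,g(Y_n^{B_j}\mid z^l)},\qquad
\widehat\pi_n^j=\sum_m c_{jm}\delta_{z^m}. \tag{2}
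$$

The reported filter $\widehat\pi_n$ is the product of its block laws. The score of $\widehat\pi_n^j*\phi_t$ is

$$
\frac1t\left(\frac{\sum_m c_{jm}\phi_t(x-z^m)z^m}{\sum_m c_{jm}\phi_t(x-z^m)}-x\right). \tag{3}
$$

This is the AECSF estimator with proposals drawn from different locations.

### 4.2 Reverse sampling and importance correction

Independently for each block, draw

$$
x^j\sim q_j:=\widehat\pi_n^j*\phi_\epsilon . \tag{4}
$$

This is the exact law at noise level $\epsilon$ of the reverse diffusion with score (3). It can be sampled directly, by choosing an index with probabilities $c_{j\cdot}$ and adding Gaussian noise.

Collectively, the patches sample the mixture $\bar q=N^{-1}\sum_jq_j$. Block $j$ can therefore use all of them, with weights

$$
W_{jm}=q_j(x^m)/\bar q(x^m). \tag{5}
$$

Because of the retained noise, these weights depend on the position of a patch and not on its ancestry. No transition density is evaluated.

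### 4.3 Recursive filtering

**Algorithm 1: SSCSF with one member**

> **Require:** an arbitrary field $x$. Set all $W_{jm}=1$.
> **For** $n=1,2,\dots$:
> 1. Run the simulator once from $x$ to obtain $z$.
> 2. In each pool, compute and report the laws (2).
> 3. Draw the patches (4) and assemble them into a new field $x$, with zero at uncovered sites.
> 4. Replace the weights by (5).

The analysis takes $O(dN_0^2)$ arithmetic operations per cycle and stores $O(dN_0)$ numbers.

### 4.4 Exactness and approximation error

Constants $c,C,C_0,C_1$ depend only on $D,k_0,\rho,A,\sigma,r_-,r_+$.

**Theorem 1 (one-member consistency).** *There are $C_0,C_1,C$ with the following property. Let $R\ge\max(\rho,16)$ and $d\ge R^{C_1b}$, and take $N_0=\lceil R^{C_0b}\rceil$. For every model in Section 3, every law of $X_0$, every initial member, every $n_0\ge0$ and every $T\ge R$:*

1. *If $D=1$, then $\mathcal E\le C\sqrt{(\log R)/R}$.*
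2. *If $D=2$, then $\mathcal E\le C/\sqrt{\log\log R}$.*
3. *For every $D$, $\int_{r_-}^{r_+}\mathcal E\,dr\le CR^{-1/3}$.*
4. *For every $D$, $|\mathrm{MSE}-\mathrm{Spread}|\le CR^{-1/2}$.*

*Parts 1, 2 and 4 hold for every $r\in[r_-,r_+]$.*

For $\gamma\in(0,1]$, choose the largest $R$ with $R^{C_1b}\le d^{\gamma/2}$. All four bounds then vanish as $d\to\infty$, and the analysis cost is $O(d^{1+\gamma})$. On a ring,

$$
\mathcal E\le C_\gamma\,\frac{\log\log d}{\sqrt{\log d}}. \tag{6}
$$

The conclusion extends from conditional means to local posterior laws. Let $S(v)$ consist of the sites of the block of $v$ within distance $k$ of $v$. Define

$$
\mathcal E_k=\Big\langle\sup_\varphi\mathbb E|\widehat\pi_n(\varphi)-\pi_n(\varphi)|^2\Big\rangle,
$$

where $\varphi$ ranges over Borel functions of $x^{S(v)}$ with $|\varphi|\le1+|x^{S(v)}|$. This class contains the state coordinates and the indicators of all events in $S(v)$.

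**Corollary 2 (local posterior laws).** *In Theorem 1, suppose that $h$ is injective. For each $k$ and $t>0$,*

$$
\mathcal E_k\le t+C'(\mathcal E+R^{-1}),
$$

*where $C'$ depends additionally on $h,k,t$, but not on $d$, $R$ or the window.*

The proof of Theorem 1 first shows that the predictive relative entropy of a block is $O(R^{D-1})$ on average, the size of its boundary. This quantity does not tend to zero. The following inequality shows that it is nevertheless small enough.

**Theorem 3 (conditional means from normalizing constants).** *Let $\alpha,\alpha'$ be probability measures on $\mathbb R^b$, $b\ge2$, with finite fourth moments. Let $U\sim\alpha$, $Y=U+\eta$ and $\widetilde Y=Y+\sqrt\delta\,\zeta$, where $\eta,\zeta$ are independent standard Gaussians and $0<\delta\le1$. Let $m(y),m'(y)$ be the posterior means under $\alpha,\alpha'$, and let $\Sigma'(y)$ be the posterior covariance under $\alpha'$. Put $K=\mathrm{KL}(\alpha*\phi_1\,\|\,\alpha'*\phi_1)$.*

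*(a) If $\alpha(|u|^4),\alpha'(|u|^4)\le(Mb)^2$, then*
$$\mathbb E|m'(Y)-m(Y)|^2\le C_M(K+1)\sqrt{b\log b}.$$

*(b) In general,*
$$\mathbb E|U-m'(Y)|^2\le\mathbb E\big|U-\mathbb E[U\mid\widetilde Y]\big|^2+10\sqrt{bK/\delta}+4K.$$

*(c) In general,*
$$\big|\mathbb E|U-m'(Y)|^2-\mathbb E\operatorname{tr}\Sigma'(Y)\big|\le2\sqrt{bK}+2K.$$

Appendix B proves Theorem 3. Appendix C establishes the entropy bound, and Appendix D combines the two.

## 5 EXAMPLES

### 5.1 Lorenz–96 with arctangent observations

Clip the state to a bounded interval and apply finitely many Runge–Kutta steps of Lorenz–96. The resulting map is bounded, Lipschitz and of finite range, for any bounded site-dependent forcing. Add Gaussian model noise of any positive variance and take $h=\arctan$. Then (6) and Corollary 2 apply, including at forcing 8 and observation noise 0.05.

### 5.2 Sharpness of the conditional-mean inequality

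Let $\alpha'$ be uniform on $\{\pm1\}^b$, and let $\alpha$ be the empirical measure of $n$ independent draws from $\alpha'$. When averaging over the draws, we may take $U$ to be the first one. The variable

$$
i=\log\frac{\phi_1(Y-U)}{\alpha'*\phi_1(Y)}
$$

is a sum of $b$ i.i.d. terms with mean $I_0>0$ and finite variance. Choose $n=\lceil e^{bI_0-t\sqrt b}\rceil$.

The ratio of the two predictive densities at $Y$ is $(e^i+Z)/n$, where $\mathbb E[Z\mid U,Y]=n-1$. By Jensen's inequality, $\mathbb EK\le\mathbb E\log(1+e^i/n)\le C_t\sqrt b$. By Chebyshev's inequality, the expected posterior mass on the other draws is at most

$$
\mathbb E\min(1,ne^{-i})\le C/t^2+o(1).
$$

Thus $\mathbb E|U-m|^2\le4b(C/t^2+o(1))$, whereas $\mathbb E|U-m'|^2=cb$ with $c>0$. For large fixed $t$ and large $b$, we get $\mathbb E|m'-m|^2\ge cb/2$. Some realization of $\alpha$ therefore satisfies $\mathbb E|m'-m|^2\ge c'(K+1)\sqrt b$.

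## 6 DISCUSSION AND CONCLUSION

For spatially extended systems, a growing ensemble is not necessary for Bayesian consistency. Sharing proposals between locations lets the size of the domain supply the samples, and the observations control the errors created by blocking.

The theorem is asymptotic. Its rates are slow, and it gives no useful numerical guarantee at $d=10^4$. It concerns local marginals and requires positive model noise, so it does not cover the AECSF experiments as run. For $D\ge3$, it does not exclude exceptional observation noise levels.

## AI USE STATEMENT

This manuscript was written by an AI system. It contains no numerical experiments, and its proofs have not been independently refereed.

## A FILTERING MODEL AND NOTATION

**Mixture bounds.** Let $\mathcal G_s$ be the set of mixtures of $\mathcal N(a,\sigma^2I_s)$ with $a\in[-A,A]^s$. For $\alpha\in\mathcal G_s$, let $p_\alpha$ be the density of its observation, and let $\alpha^y\propto g(y\mid\cdot)\alpha$ be its posterior. With $\kappa=(2+16\sigma^2)^{-1}$,

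$$
\alpha(e^{2\kappa|z|^2})\le e^{Cs},\qquad
\alpha(g(y\mid\cdot))\ge e^{-C(s+|y|^2)},\qquad
\alpha^y(|z|^2)\le C(s+|y|^2). \tag{7}
$$

The first bound is a Gaussian integral, and the second is Jensen's inequality. The third follows from $e^{\kappa\alpha^y(|z|^2)}\le\alpha(e^{\kappa|z|^2})/\alpha(g)$. By convexity, any two members of $\mathcal G_s$ have relative entropy at most $2A^2s/\sigma^2$.

**A random block.** The uncovered fraction is at most $DR/L+bN_0R^{k_0b}/d$. Once $C_0$ is fixed, choose $C_1$ so that this is at most $1/R$. Uncovered sites then contribute at most $C/R$ to every quantity in Theorem 1 and Corollary 2.

Choose a pooled block $B=B_j$ uniformly and independently of everything else. Expectations below include this choice, and every conditioning σ-field contains it.

**Two forecast laws.** Let $\mathcal A_n$ contain $Y_{1:n-1}$ and the algorithm's history through step 2 of cycle $n-1$. Given $\mathcal A_n$, the next member $x$ and its forecast $z$ are independent of the entire true process $(X,Y)$. Define

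$$
\nu_n=\frac1N\sum_m W_{jm}\delta_{z^m},\qquad \mu_n=\mathbb E[\nu_n\mid\mathcal A_n].
$$

For $n\ge2$, let $P_m(u,\cdot)$ be the density of $z^m$ given $\mathcal A_n$ and $x^m=u$. Then

$$
\mu_n=\frac1N\sum_m\int q_m(u)\frac{q_j(u)}{\bar q(u)}P_m(u,\cdot)\,du. \tag{8}
$$

Its mass is $\int q_j=1$, so $\mu_n\in\mathcal G_b$. This also holds for $n=1$.

We compare $\mu_n$ with an observer who knows the state outside $B$:

$$
\mathcal F_n=\mathcal A_n\vee\sigma(X^{B^c}_{1:n},Y_n^{B^c}),\qquad
\tau_n=\mathrm{Law}(X_n^B\mid\mathcal F_n).
$$

Since $\xi_n^B$ is independent of $(X_{n-1},\mathcal F_n)$, we have $\tau_n\in\mathcal G_b$. Write $\mu_n^+,\tau_n^+$ for the posteriors given $Y_n^B$, and set

$$
K_n=\mathbb E\,\mathrm{KL}(p_{\tau_n}\|p_{\mu_n}).
$$

## B PROOF OF THE CONDITIONAL-MEAN INEQUALITY

### B.1 A second-order Tweedie identity

Write $p=\alpha*\phi_1$, $p'=\alpha'*\phi_1$ and $\ell=\log(p/p')$. Tweedie's identities give

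$$
\psi:=m'-y=\nabla\log p',\qquad \operatorname{div}\psi=\operatorname{tr}\Sigma'-b,\qquad \Delta:=m'-m=-\nabla\ell .
$$

The likelihood decreases with $|u-y|^2$, so the posterior expectation of $|u-y|^2$ is at most its prior expectation. Hence $\psi$ and $\Delta$ grow at most linearly, while $\nabla\psi$ and $\ell$ grow at most quadratically. This justifies the Gaussian integrations by parts below.

Given $Y$, draw $U'$ independently from the $\alpha'$-posterior. The law of $(U',Y)$ has density $p/p'$ with respect to $Q=\alpha'(du)\phi_1(y-u)\,dy$, and thus has relative entropy $K$. Put $\beta=\mathbb E|Y-U'|^2-b$.

Apply the entropy inequality $\mathbb EG\le K+\log\mathbb E_Qe^G$ together with

$$
\log\mathbb E_Qe^{\pm t(|Y-U'|^2-b)}\le\frac{bt^2}{1-2t},\qquad 0<t<\tfrac12 .
$$

Optimizing over $t$ gives

$$
|\beta|\le2\sqrt{bK}+2K. \tag{9}
$$

Next, $\mathbb E\operatorname{div}\psi=\mathbb E[\eta\cdot\psi]$, so

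$$
\beta=\mathbb E|\psi|^2+\mathbb E\operatorname{div}\psi=\mathbb E|\psi+\eta|^2-\mathbb E\operatorname{tr}\Sigma'.
$$

Since $\psi+\eta=m'-U$, this proves (c). Using $\mathbb E[\eta\mid Y]=\Delta-\psi$, we also have $\beta=\mathbb E[\psi\cdot\Delta]$, and therefore

$$
\mathbb E|\Delta|^2=\beta+\mathbb E[\eta\cdot\Delta]. \tag{10}
$$

### B.2 Proof of (a)

A second integration by parts gives

$$
\mathbb E[\eta\cdot\Delta]=\mathbb E[(b-|\eta|^2)\,\ell(Y)].
$$

Because $\mathbb Ee^{-\ell}=1$, we have $\mathbb E|\ell|\le K+2$. Jensen's inequality places both $-\log p$ and $-\log p'$ in the interval $\frac b2\log2\pi+[0,|y|^2+Mb]$. Hence $\|\ell\|_2\le C_Mb$.

Let $G=b-|\eta|^2$. Then $\|G\|_4\le C\sqrt b$, and $\Pr(|G|>t)\le b^{-6}$ for $t=C\sqrt{b\log b}$. Hölder's inequality yields

$$
\mathbb E[G\ell]\le t(K+2)+\|\ell\|_2\|G\|_4\,b^{-3/2}\le C_M(K+1)\sqrt{b\log b}.
$$

Equations (9) and (10) now prove (a).

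### B.3 Proof of (b)

Let $\lambda=\delta/(1+\delta)$ and $Z=\widetilde Y-Y-\lambda(\widetilde Y-U')$. Under $Q$, extended by $\zeta$, the vector $Z$ is $\mathcal N(0,\lambda I)$ and independent of $\widetilde Y$. Under the actual law, the same is true with $U$ in place of $U'$. Consequently,

$$
a:=\mathbb E[Z\mid\widetilde Y]=\lambda\,\mathbb E[U'-U\mid\widetilde Y]=\lambda\,\mathbb E[\Delta\mid\widetilde Y].
$$

The entropy inequality for $a\cdot Z/\lambda-|a|^2/2\lambda$ gives $\mathbb E|a|^2\le2\lambda K$. Thus

$$
\mathbb E\big|\mathbb E[\Delta\mid\widetilde Y]\big|^2\le4K/\delta.
$$

Put $\widetilde m=\mathbb E[U\mid\widetilde Y]$. We have $\mathbb E|\widetilde Y-\widetilde m|^2\le2b$ and $\mathbb E[\zeta\cdot\Delta]=0$. Therefore

$$
\begin{aligned}
\mathbb E[\eta\cdot\Delta]
&=\mathbb E[(\widetilde Y-\widetilde m)\cdot\Delta]+\mathbb E[(\widetilde m-m)\cdot\Delta]\\
&\le\sqrt{8bK/\delta}+\tfrac12\mathbb E|\widetilde m-m|^2+\tfrac12\mathbb E|\Delta|^2 .
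\end{aligned}
$$

Substitution in (10) gives

$$
\mathbb E|\Delta|^2\le\mathbb E|\widetilde m-m|^2+10\sqrt{bK/\delta}+4K.
$$

Adding $\mathbb E|U-m|^2$ to both sides proves (b). ∎

## C SHARED PROPOSALS AND RECURSIVE ERROR

### C.1 Variance of the importance correction

Put $\theta_n=N^{-1}\int q_j^2/\bar q$, using the mixtures of cycle $n-1$, and put $\theta_1=1/N$.

**Proposition C.1.** *For any function $G$, possibly depending on $(\mathcal A_n,X,Y)$,*

$$
\mathbb E\big[(\nu_nG-\mu_nG)^2\mid\mathcal A_n,X,Y\big]\le5^D\theta_n\sup_{\alpha\in\mathcal G_b}\alpha(G^2). \tag{11}
$$

*Moreover, $\mathbb E\theta_n\le(CR)^{b/2}N_0^{-1/2}$ for every $n$.*

*Proof.* The analysis patches are conditionally independent. Since $R\ge\rho$, the term $W_{jm}G(z^m)$ depends only on the patches at or adjacent to $B_m$ and on its own model noise. It is therefore correlated with at most $5^D$ terms. Its second moment is at most

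$$
\int q_m(q_j/\bar q)^2\cdot\sup_\alpha\alpha(G^2).
$$

Summing over $m$ proves (11). The case $n=1$ is the same, with unit weights.

For the second claim, average over the blocks of a pool:

$$
\frac1N\sum_j\int\frac{q_j^2}{\bar q}\le\int\max_jq_j\le\int\max_m\phi_\epsilon(u-z^m)\,du\le(\kappa\epsilon)^{-b/2}\max_me^{\kappa|z^m|^2}.
$$

The last step uses $\kappa\le1/(2\epsilon)$ and $|u-z|^2\ge|u|^2/2-|z|^2$. By (7), the expected maximum is at most $\sqrt N e^{Cb}$. Divide by $N$. ∎

### C.2 A common lower bound for the transitions

Call $v\in B$ *interior* if its $\rho$-neighborhood lies in $B$. For interior sites, put $a_v(u)=f_{n+1}^v(u)$ and $\iota_v=A\sqrt{k_0}/R$. For the other $O(R^{D-1})$ sites, put $a_v=0$ and $\iota_v=A$. Define the subprobability kernels

$$
\bar P(u,x')=\prod_{v\in B}\phi_{\sigma^2}\big(|x'_v-a_v(u)|+\iota_v\big),\qquad
\widetilde P(u,x')=\mathbb E_\zeta\,\bar P(u+\sqrt\epsilon\,\zeta,x').
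$$

Every block in the pool has transition density at least $\bar P$, whatever its exterior state. Equation (8) gives

$$
\mu_{n+1}\ge q_j\bar P=\widehat\pi_n^j\widetilde P. \tag{12}
$$

Uniformly in $u$,

$$
e^{-C(b+|x'|^2)}\le\widetilde P(u,x')\le e^{Cb}. \tag{13}
$$

**Proposition C.2.** *Let $X'=X_{n+1}^B$. If $C_0$ is large enough, then*

$$
\mathbb E\log\frac{\mu_n^+\widetilde P(X')}{\widehat\pi_n^j\widetilde P(X')}\le C,
\qquad
\mathbb E|\widehat\pi_n^j\varphi-\mu_n^+\varphi|^2\le Cb^4e^{-b/2} \tag{14}
$$

*whenever $|\varphi(z)|\le1+|z|^2$. The function $\varphi$ may depend on $B$.*

*Proof.* Drop the index $n$. Write $g=g(Y^B\mid\cdot)$ and $G=g\,\widetilde P(\cdot,X')$. Gaussian tails give an event $\Omega_0=\{|Y^B|^2+|X'|^2\le Cb\}$ of probability at least $1-e^{-b}$. On this event, (7) and (13) give

$$
\mu g,\ \mu G\ge e^{-Cb},\qquad g,\ G\le e^{Cb}.
$$

Let $\Omega\subset\Omega_0$ be the event on which both $\nu g/\mu g$ and $\nu G/\mu G$ lie in $[\frac12,\frac32]$. By (11), $\Pr(\Omega_0\setminus\Omega)\le e^{Cb}\mathbb E\theta$.

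On $\Omega$, the logarithm in (14) is at most $\log3$, and

$$
|\widehat\pi^j\varphi-\mu^+\varphi|\le\frac{2\,|\nu(g(\varphi-\mu^+\varphi))|}{\mu g}.
$$

The function inside $\nu$ has $\mu$-mean zero. By (11) and (7), the squared error on $\Omega$ has expectation at most $e^{Cb}\mathbb E\theta$.

The constants so far do not depend on $C_0$. Proposition C.1 lets us choose $C_0$ so that both occurrences of $e^{Cb}\mathbb E\theta$ are at most $e^{-b}$.

On $\Omega^c$, which has probability at most $2e^{-b}$, the logarithm is at most $C(b+|X'|^2)$ by (13). Also,

$$
|\widehat\pi^j\varphi|+|\mu^+\varphi|\le\max_m|z^m|^2+C(b+|Y^B|^2).
$$

By (7), the right side has $L^4$ norm at most $C(b+\log N_0)\le Cb^2$. Cauchy–Schwarz completes both bounds. ∎

### C.3 The entropy balance

**Proposition C.3.** *On every window of $T\ge R$ cycles, $T^{-1}\sum_nK_n\le CR^{D-1}$.*

*Proof.* Let $H_n=\mathbb E\,\mathrm{KL}(\tau_n\|\mu_n)$, so that $0\le H_n\le Cb$. The chain rule gives

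$$
\mathbb E\,\mathrm{KL}(\tau_n^+\|\mu_n^+)=H_n-K_n.
$$

Put $\mathcal H=\mathcal A_{n+1}\vee\sigma(X_{1:n}^{B^c})$. Given $\mathcal H$, the law of $X_n^B$ is $\tau_n^+$. The law of $X'$ is $\tau_n^+P$, where $P$ is the true block transition with exterior $X_n^{B^c}$. By (12),

$$
H_{n+1}\le
\mathbb E\log\frac{\tau_{n+1}(X')}{\tau_n^+P(X')}
+\mathbb E\log\frac{\tau_n^+P(X')}{\mu_n^+\widetilde P(X')}
+\mathbb E\log\frac{\mu_n^+\widetilde P(X')}{\widehat\pi_n^j\widetilde P(X')}.
$$

The first term is $I(X';X_{n+1}^{B^c}\mid\mathcal H)$. By data processing, it is at most $I(X_n^B;X_{n+1}^{B^c}\mid\mathcal H)$. Only $O(R^{D-1})$ exterior means depend on $X_n^B$. Comparing with the Gaussian law in which these means are zero bounds the information by $CR^{D-1}$.

By the log-sum inequality, the second term is at most

$$
H_n-K_n+\mathbb E\log\frac{P(X_n^B,X')}{\widetilde P(X_n^B,X')}.
$$

Apply Jensen's inequality to the average over $\zeta$ in $\widetilde P$. A noninterior site contributes at most $C$. At an interior site, put $e=a_v(X_n^B)-a_v(X_n^B+\sqrt\epsilon\zeta)$. This variable is independent of the new model noise $\xi$, and $\mathbb Ee^2\le C\epsilon$. The site contributes

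$$
\frac{\mathbb E(|\sigma\xi+e|+\iota_v)^2-\sigma^2}{2\sigma^2}\le C(\epsilon+\iota_v)\le\frac CR .
$$

The total over sites is at most $CR^{D-1}$.

The third term is bounded by Proposition C.2. Hence

$$
H_{n+1}\le H_n-K_n+CR^{D-1}.
$$

Sum over the window and use $H_{n_0+1}/T\le Cb/R$. ∎

## D PROOFS OF THE FILTERING RESULTS

### D.1 Parts 1, 3 and 4 of Theorem 1

By (14), (7) and Cauchy–Schwarz, replacing $\widehat\pi_n^j$ with $\mu_n^+$ changes $\mathcal E$, MSE and Spread by at most $C/R$. Conditionally on $\mathcal F_n$, apply Theorem 3 to the images of $\tau_n$ and $\mu_n$ under $h/r$. The moment condition holds with $M=C$.

Theorem 3(c), Jensen's inequality and Proposition C.3 prove part 4.

The vector $\mu_n^+(h)$ is measurable with respect to $(\mathcal A_n,Y_n)$. The algorithm's random seeds are independent of the true process, so

$$
(\pi_n(h_v))_{v\in B}=\mathbb E[h(X_n^B)\mid\mathcal A_n,Y_n]=\mathbb E[\tau_n^+(h)\mid\mathcal A_n,Y_n]. \tag{15}
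$$

Conditional Jensen and Theorem 3(a) give

$$
\mathbb E\sum_{v\in B}|\mu_n^+(h_v)-\pi_n(h_v)|^2\le C(K_n+1)\sqrt{b\log b}.
$$

When $D=1$, the average of $K_n$ is bounded. Dividing by $b=R$ proves part 1.

For general $D$, let $\widetilde Y_n=Y_n+r\sqrt\delta\,\zeta$ and define

$$
\Gamma(\delta)=\Big\langle\mathbb E\operatorname{Var}\big(h(X_n^v)\mid Y_{1:n-1},\widetilde Y_n\big)-\mathbb E\operatorname{Var}\big(h(X_n^v)\mid Y_{1:n}\big)\Big\rangle .
$$

Every summand is nonnegative. An observer who knows $(\mathcal F_n,\widetilde Y_n^B)$ can simulate $(Y_{1:n-1},\widetilde Y_n)$, and so has no larger risk. Apply Theorem 3(b) and subtract the Bayes risk using (15). This gives

$$
\mathcal E\le C\big(\Gamma(\delta)+(R\delta)^{-1/2}\big). \tag{16}
$$

Let $\mathcal B(r)$ be the averaged Bayes risk when all observations have noise level $r$. It is nondecreasing and bounded by $C$. Adding noise to the past observations as well shows that

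$$
\Gamma(\delta)\le\mathcal B(r\sqrt{1+\delta})-\mathcal B(r).
$$

The integral of the right side against $dr/r$ over $[r_-,r_+]$ is at most $C\log(1+\delta)$. Taking $\delta=R^{-1/3}$ in (16) proves part 3.

### D.2 Part 2 of Theorem 1

Let $D=2$ and $\delta=R^{-1/2}$. By (16), it suffices to prove $\Gamma(\delta)\le C/\sqrt{\log\log R}$. Since $\Gamma\le C$, we may assume that $R$ is large.

**Information from outside a square.** Fix a square $S$ of side $s\le R^{1/4}$. Put

$$
\mathcal I_n=\sigma(Y^S_{n_0+1:n-1})\ \subset\ \mathcal O_n=\sigma(Y_{1:n-1},Y_n^{S^c}).
$$

Writing $\mathrm w$ for the window, the chain rule and data processing give

$$
\sum_nI(Y_n^S;\mathcal O_n\mid\mathcal I_n)
\le I(Y^S_{\mathrm w};Y^{S^c}_{\mathrm w},Y_{1:n_0})
\le I(X^S_{\mathrm w};X^{S^c}_{\mathrm w},X_{0:n_0})\le CTs. \tag{17}
$$

To prove the last bound, set $f^v_{n_0+1}=0$ on $S$. Throughout the window, also set $f_n^v=0$ whenever the neighborhood of $v$ meets both $S$ and $S^c$. The two arguments of the mutual information are independent in this modified model. The mutual information is thus at most the relative entropy of the true path law to the modified one, which is at most $C(s^2+Ts)$.

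**Changing the noise level.** Write $U=h(X_n)/r$. Let $M_{\mathcal I}(\gamma)$ be the minimum mean-square error for $U^S$ given $\mathcal I_n$ and $U^S+\gamma^{-1/2}\eta_n^S$. Define $M_{\mathcal O}$ in the same way. Both functions are nonincreasing, and $M_{\mathcal I}\ge M_{\mathcal O}$.

Guo et al. (2005) proved that, for square-integrable $U$, the derivative in $\gamma$ of $I(U;\sqrt\gamma U+\eta)$ is half the minimum mean-square error. Applying this conditionally gives, for $0<a\le\frac14$,

$$
I(Y_n^S;\mathcal O_n\mid\mathcal I_n)=\frac12\int_0^1(M_{\mathcal I}-M_{\mathcal O})\,d\gamma\ \ge\ \frac a2\big(M_{\mathcal I}(1)-M_{\mathcal O}(1-a)\big). \tag{18}
$$

The density

$$
\Lambda_{S,a}=\prod_{v\in S}\sqrt{1-a}\,\exp\big(a(\eta_n^v)^2/2\big)
$$

changes the noise variance on $S$ to $(1-a)^{-1}$. For $a,a'\le\frac14$, direct integration gives

$$
\mathbb E[\Lambda_{S,a}\Lambda_{S',a'}]=\Big(1+\frac{aa'}{1-a-a'}\Big)^{|S\cap S'|/2}\le e^{aa'|S\cap S'|}. \tag{19}
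$$

Let $e_v=(U^v-\mathbb E[U^v\mid Y_{1:n}])^2$, so that $\|e_v\|_2\le C$. Apply the estimators designed for $\gamma=1$ to the noisier data. Using (19) and Cauchy–Schwarz for the second bound, we get

$$
M_{\mathcal O}(1-a)\le\sum_{v\in S}\mathbb E[\Lambda_{S,a}e_v],\qquad
M_{\mathcal I}\big(\tfrac1{1+\delta}\big)\le M_{\mathcal I}(1)+C\delta s^3.
$$

The risk for $U^S$ given $(Y_{1:n-1},\widetilde Y_n)$ is at most $M_{\mathcal I}(1/(1+\delta))$.

Take $a=u/s$, where $0<u\le s/4$. Combine these bounds with (17) and (18), and average over the window and all translates of $S$. We obtain

$$
r^{-2}\Gamma(\delta)\le\big\langle\mathbb E[Z_{s,v}e_v]\big\rangle+C(u^{-1}+\delta s),
\qquad Z_{s,v}=s^{-2}\sum_{S\ni v}(\Lambda_{S,u/s}-1). \tag{20}
$$

**Averaging over scales.** For $s\le s'$, equation (19) gives

$$
\mathbb E[Z_{s,v}Z_{s',v}]\le e^{u^2s/s'}-1\le(s/s')\,e^{u^2}.
$$

Average (20) over the $k\ge c\log R$ powers of two in $[R^{1/8},R^{1/4}]$. The average of the $Z_{s,v}$ has second moment at most $3e^{u^2}/k$. Hence

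$$
\Gamma(\delta)\le C\big(e^{u^2/2}k^{-1/2}+u^{-1}+R^{-1/4}\big).
$$

The choice $u^2=\frac12\log k$ satisfies $u\le s/4$ for large $R$ and gives the required bound. This completes the proof of Theorem 1. ∎

### D.3 Proof of Corollary 2

For $s\le(2k+1)^D$ and $\alpha,\alpha'\in\mathcal G_s$, define

$$
\Phi=\int|\alpha^y(h)-\alpha'^y(h)|^2p_\alpha(y)\,dy,\qquad
\Psi=\int\Big(\int(1+|x|)\,|\alpha^y-\alpha'^y|(dx)\Big)^2p_\alpha(y)\,dy.
$$

Bayes' formula gives $\int\|\alpha^y-\alpha'^y\|_1p_\alpha(y)\,dy\le2\|\alpha-\alpha'\|_1$. Two applications of Cauchy–Schwarz, together with (7), then give $\Psi\le C'\|\alpha-\alpha'\|_1^{1/2}$.

The set $\mathcal G_s$ is compact in $L^1$, by weak compactness of the mixing measures and Scheffé's lemma. By Fatou's lemma, $\Phi$ is lower semicontinuous in $(\alpha,\alpha',r)$.

If $\Phi=0$, Tweedie's identity gives $p_\alpha=p_{\alpha'}$. The Gaussian Fourier transform has no zeros, so $\alpha$ and $\alpha'$ have the same image under $h$. Since $h$ is injective and Borel, $\alpha=\alpha'$. Thus $\Phi$ has a positive minimum on each compact set $\{\|\alpha-\alpha'\|_1\ge t'\}$ with $t'>0$. It follows that

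$$
\Psi\le t+C'\Phi. \tag{21}
$$

Now take $S=S(v)\subset B$. Let $\alpha$ be the law of $X_n^S$ given $(\mathcal A_n,Y_n^{V\setminus S})$. Let $\alpha'$ be the $S$-marginal of $\mu_n$ after conditioning on $Y_n^{B\setminus S}$. Both belong to $\mathcal G_{|S|}$, because observations outside $S$ only reweight the mixture centers.

Given $(\mathcal A_n,Y_n^{V\setminus S})$, the observation $Y_n^S$ has density $p_\alpha$. The two resulting posteriors are the $S$-marginals of $\pi_n$ and $\mu_n^+$. Therefore (21) yields, for every admissible $\varphi$,

$$
\mathbb E|\mu_n^+\varphi-\pi_n\varphi|^2\le t+C'\,\mathbb E\sum_{w\in S}|\mu_n^+(h_w)-\pi_n(h_w)|^2 .
$$

Each site belongs to at most $(2k+1)^D$ of the sets $S(v)$. Averaging, applying (14) and rescaling $t$ proves the corollary. ∎
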